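# Nearly optimal synthesis by n + 1 Lipschitz feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Mayer problem in $\mathbf R^n$ with locally Lipschitz dynamics of linear growth, convex compact velocity sets and a lower semicontinuous cost. Given $\varepsilon>0$ and a compact set of initial states on which the value function is bounded, we construct $n+1$ locally Lipschitz feedbacks. From each of these states one of them, used without switching, is optimal up to an error $\varepsilon$ in the cost and in the end point. If the initial time varies as well, $n+2$ feedbacks suffice. Neither number can be lowered in general. For $\varepsilon=0$ and variable initial time, even countably many differential inclusions with closed graphs may fail.

**Keywords:** Mayer problem, optimal synthesis, Lipschitz feedback, differential inclusion, patchy feedback, Hausdorff measure, superdifferential.

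## 1. Introduction

Consider the control system
$$x'(t)=f(x(t),u(t)),\qquad u(t)\in U, \tag{1}$$
in $\mathbf R^n$ and the Mayer problem with value function
$$V(t_0,x_0)=\inf\{\varphi(x(T))\mid x \text{ solves (1)},\ x(t_0)=x_0\}. \tag{2}$$
To synthesize optimal solutions means to find sets $\Gamma(t,x)\subset f(x,U)$ such that all solutions of
$$x'\in\Gamma(t,x),\qquad x(t_0)=x_0 \tag{3}$$
are optimal. One would like $\Gamma$ to be upper semicontinuous with nonempty convex compact images. Then (3) has solutions, and its solution set is stable under discretization and under errors in the measurement of the state.

Berkovitz (1989) assumed both upper semicontinuity and convexity. Frankowska (2005) obtained them separately from the superdifferential $\partial_+V$. Her map
$$G(t,x)=\{v\in f(x,U)\mid \forall\,(p_t,p_x)\in\partial_+V(t,x),\ \ p_t+\langle p_x,v\rangle=0\} \tag{4}$$
has convex images but need not be upper semicontinuous. With $\exists$ in place of $\forall$, it becomes upper semicontinuous for semiconcave $V$ but loses convexity. In general the two properties cannot be had together. Even nearly optimal continuous feedbacks may fail to exist (Bressan, 1998; Nobakhtian and Stern, 2000).

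Two ways around this obstruction have been studied. The first gives up regularity. It leads to sample-and-hold feedbacks (Nobakhtian and Stern, 2000), patchy feedbacks (Ancona and Bressan, 2007; Bressan and Priuli, 2007) and hybrid feedbacks (Prieur and Trélat, 2006), all of which switch along the trajectory. The second gives up a small set of initial states. Rifford (2005) constructed smooth feedbacks that stabilize almost every state. For an infinite horizon problem, under Hölder and Lyapunov hypotheses, Kunisch and Vásquez-Varas (2024) obtained smooth feedbacks whose costs converge to the value function in $L^p$.

Our aim is to keep both the regularity and all the initial states, by allowing one choice among several feedbacks at the initial time. For continuous $\varphi$ the result reads as follows. Under the standing assumptions (6) below, for every compact $K\subset\mathbf R^n$ and every $\varepsilon>0$ there are $n+1$ locally Lipschitz maps $v_i(t,x)\in f(x,U)$ such that the solutions $x_i$ of $x'=v_i(t,x)$, $x(0)=x_0$ satisfy
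$$\forall\,x_0\in K,\qquad \min_{1\le i\le n+1}\varphi(x_i(T))\le V(0,x_0)+\varepsilon. \tag{5}$$
The feedbacks depend on the problem, on $K$ and on $\varepsilon$, but their number does not. No controllability and no differentiability of the data are needed.

More generally, $N$ feedbacks suffice for a compact set of initial conditions whose $N$-dimensional Hausdorff measure is zero. If an error $\varepsilon$ in the end point is tolerated, $\varphi$ may be merely lower semicontinuous, provided $V$ is bounded on that set. So end point constraints and discontinuous value functions are covered. For the minimum time problem the feedbacks can be taken independent of time. We also show that $n$ maps do not suffice in general, even among upper semicontinuous maps with convex images. To our knowledge, no bound independent of $\varepsilon$ was known.

For open loop controls, bounds of the form "dimension plus one" follow from covering theorems, as in the topological complexity of Farber (2003). One covers $K$ by $n+1$ families of small disjoint sets and treats each set separately. This does not yield feedbacks, because trajectories coming from different sets meet, and a feedback has only one velocity at the meeting point. In fact the covering dimension does not bound the number of feedbacks (Remark 5.2).

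We start instead from a patchy feedback and convexify it. The resulting inclusion may have solutions that slide along the boundaries of the patches and are far from optimal. The main step is to show that, after a generic perturbation of the patches, the initial states of such solutions meet any prescribed set in codimension one.

Section 2 contains definitions and a slicing result. The general position argument is given in Section 3, and the synthesis theorems in Section 4. In Section 5 we derive lower bounds from superdifferentials, show that for semiconcave $V$ the map (4) decides whether one feedback is enough, and prove that $\varepsilon$ cannot be taken equal to zero.

## 2. Preliminaries

Let $T>0$, let $U$ be a complete separable metric space and let $f:\mathbf R^n\times U\to\mathbf R^n$ be continuous. We write $B_r(x)$ for a closed ball and $B_r=B_r(0)$. Our standing assumptions are
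$$\left\{\begin{array}{ll} i) & \forall R>0,\ \exists\, c_R \text{ such that every } f(\cdot,u) \text{ is } c_R\text{-Lipschitz on } B_R,\\ ii) & \exists\, c \text{ such that } \|f(x,u)\|\le c(1+\|x\|) \text{ for all } x,u,\\ iii) & f(x,U) \text{ is closed and convex for all } x.\end{array}\right. \tag{6}$$
Under (6) the solutions of (1) are those of $x'\in f(x,U)$. On a bounded time interval, the solutions starting in a compact set form a compact set for uniform convergence. Hence $V$ is lower semicontinuous when $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is. It is continuous when $\varphi$ is real valued and continuous.

The superdifferential $\partial_+V(z)$ is the set of $p$ such that $V(z')\le V(z)+\langle p,z'-z\rangle+o(\|z'-z\|)$.

**DEFINITION 2.1** *A* regular feedback *is a map*
$$v(t,x)=\sum_{j=0}^J\lambda_j(t,x)f(x,u_j),$$
*where $u_j\in U$ and the $\lambda_j\in C^\infty(\mathbf R^{1+n})$ are nonnegative with sum $1$. It is* stationary *if the $\lambda_j$ do not depend on $t$. A* Marchaud synthesis *is an upper semicontinuous map $\Gamma$ with nonempty convex compact images $\Gamma(t,x)\subset f(x,U)$.*

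A regular feedback is locally Lipschitz and is a single-valued Marchaud synthesis. If $U$ is a convex subset of a Euclidean space and $f$ is affine in $u$, it is generated by the $C^\infty$ control law $u=\sum_j\lambda_j(t,x)u_j$.

**DEFINITION 2.2** *A solution $x$ of (1) with $x(t_0)=x_0$ is $\varepsilon$-optimal if for some $y\in B_\varepsilon(x(T))$ we have $\varphi(y)\le V(t_0,x_0)+\varepsilon$.*

Suppose that $\varphi$ is continuous and the initial conditions range over a compact set. By uniform continuity, for every $\varepsilon>0$ there is $\varepsilon'>0$ such that $\varepsilon'$-optimality implies
$$\varphi(x(T))\le V(t_0,x_0)+\varepsilon. \tag{7}$$

The following facts are classical (Aubin and Cellina, 1984, Chapters 1 and 2).

**PROPOSITION 2.1** *i) Let equi-Lipschitz arcs $x_k$ converge uniformly to $x$. If the sets $C(t)$ are closed and convex and $\mathrm{dist}(x_k'(t),C(t))\to0$ almost everywhere, then $x'(t)\in C(t)$ almost everywhere.*

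*ii) Assume (6) and let $\Gamma$ be a Marchaud synthesis. The set of end points $x(T)$ of solutions of (3) is nonempty, compact and connected. It is upper semicontinuous with respect to $(t_0,x_0)$.*

We denote by $\mathcal H^s$ the Hausdorff outer measure, so that $\mathcal H^0(Y)=0$ means $Y=\emptyset$. Locally Lipschitz maps preserve $\mathcal H^s$-null sets, and $\mathcal H^s(Y)=0$ implies $\mathcal H^{s+1}(\mathbf R\times Y)=0$. The proof of the next result follows the usual argument for Eilenberg's inequality (see Federer, 1969, 2.10.25).

**PROPOSITION 2.2** *Let $\psi\in C^2(\mathbf R^n)$, let $g:\mathbf R^n\to\mathbf R^n$ be locally Lipschitz and let $Y\subset\mathbf R^n\times\mathbf R^n$ satisfy $\mathcal H^s(Y)=0$ for an integer $s$. For $\theta=(a,c)\in\mathbf R^n\times\mathbf R$ set $\psi_\theta(x)=\psi(x)+\langle a,x\rangle+c$ and*
$$Y^1_\theta=\{(z,x)\in Y\mid\psi_\theta(x)=0\},$$
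$$Y^2_\theta=\{(z,x)\in Y^1_\theta\mid g(x)\ne0,\ \langle\nabla\psi_\theta(x),g(x)\rangle=0\}.$$
*If $d\in\{1,2\}$ and $d\le s$, then $\mathcal H^{s-d}(Y^d_\theta)=0$ for almost all $\theta$.*

*Proof.* By countable subadditivity we may assume that $Y$ is bounded and that $\theta$ ranges over a compact cube $\Theta$. When $d=2$ we may also assume that $\|g(x)\|\ge\alpha>0$ on $Y$.

Given an integer $\nu\geq1$, cover $Y$ by nonempty sets $D_i\subset Y$ of diameter at most $r_i>0$, with $\sum_i r_i^s\le1/\nu$. Pick $(z_i,x_i)\in D_i$. If $D_i$ meets $Y^d_\theta$, then
$$|\psi(x_i)+\langle a,x_i\rangle+c|\le Cr_i,$$
and for $d=2$ also
$$|\langle\nabla\psi(x_i)+a,g(x_i)\rangle|\le Cr_i .$$
Here $C$ does not depend on $i$, $\nu$ or $\theta$. The second inequality confines $a$ to a slab of width at most $2Cr_i/\alpha$. For each $a$, the first confines $c$ to an interval of length $2Cr_i$. So $\theta$ lies in a closed set $\Theta_i\subset\Theta$ of measure at most $C'r_i^d$.

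The function $\sigma_\nu=\sum_i r_i^{s-d}\mathbf 1_{\Theta_i}$ therefore has integral at most $C'/\nu$. By Fatou's lemma, $\liminf_\nu\sigma_\nu(\theta)=0$ for almost all $\theta$. For such $\theta$ the sets $D_i$ meeting $Y^d_\theta$ provide coverings which show that $\mathcal H^{s-d}(Y^d_\theta)=0$. ■

## 3. Convex synthesis maps in general position

In this section we assume (6) and fix $\varepsilon>0$, a nonempty compact set $Q\subset\mathbf R^n$ and functions $h_1,\dots,h_q\in C^\infty(\mathbf R^n)$. We set $W=\min_i h_i$ and suppose that
$$x\in Q,\ \ h_i(x)=W(x)\quad\Longrightarrow\quad\exists\,u\in U,\ \ \langle\nabla h_i(x),f(x,u)\rangle<-1. \tag{8}$$
An arc $x$ is called *defective* if for some $\tau\ge0$
$$x([0,\tau])\subset Q\quad\text{and}\quad W(x(\tau))\ge W(x(0))-\tau+\varepsilon. \tag{9}$$
Let $\tau^*=\varepsilon+\max_QW-\min_QW$. If (9) holds for some $\tau\geq\tau^*$, it holds for $\tau^*$. So it is enough to consider arcs on $[0,\tau^*]$, and a uniform limit of defective arcs is defective.

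**THEOREM 3.1** *Assume (6) and (8). Let $K\subset Q$ be compact, with $\mathcal H^N(K)=0$ for an integer $N\ge1$. For every $m\ge N$ there are stationary regular feedbacks $v_1,\dots,v_m$ such that, for each $z\in K$, the solution of $x'=v_i(x)$, $x(0)=z$ is defective for at most $N-1$ indices $i$.*

We need two lemmas. Given controls $u_j$ and finite families $\Psi_j$ of smooth functions, we write $g_j=f(\cdot,u_j)$ and
$$\Omega_j=\{x\mid\forall\,\psi\in\Psi_j,\ \psi(x)<0\},\qquad P_j=\{x\mid\forall\,\psi\in\Psi_j,\ \psi(x)\le0\}.$$
A *$\rho$-perturbation* adds to each member of each family its own affine function $\langle a,\cdot\rangle+c$, with $(a,c)\in[-\rho,\rho]^{n+1}$.

The first lemma adapts the lens-shaped patches of Ancona and Bressan (2007) and Bressan and Priuli (2007), in a form that is stable under perturbation.

**LEMMA 3.1** *There exist $u_1,\dots,u_J\in U$, finite families $\Psi_1,\dots,\Psi_J\subset C^\infty(\mathbf R^n)$ and $\rho>0$ such that the following holds after any $\rho$-perturbation.*

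*a) $Q\subset\bigcup_j\Omega_j$, and $g_j\ne0$ on $P_j$.*

*b) If $x\in (Q\cap P_j)\setminus\bigcup_{l>j}\Omega_l$, $\psi\in\Psi_j$ and $\psi(x)=0$, then $\langle\nabla\psi(x),g_j(x)\rangle<0$.*

*c) If $x'=g_j(x)$ and $x(t)\in P_j$ on $[t_1,t_2]$, then*
$$W(x(t_2))\le W(x(t_1))-(t_2-t_1)+\frac{\varepsilon}{2J}.$$

*Proof.* The compact sets $Q_i=\{x\in Q\mid h_i(x)=W(x)\}$ cover $Q$. Fix $i$ and $\xi\in Q_i$, take $u$ from (8), and set
$$g=f(\cdot,u),\qquad I=\{l\mid\langle\nabla h_l(\xi),g(\xi)\rangle<-1\}.$$
Then $i\in I$, and on a small ball $B_r(\xi)$ we have
$$\begin{aligned}&\langle\nabla h_l,g\rangle<-1\quad(l\in I),\qquad \langle\nabla h_i-\nabla h_l,g\rangle<0\quad(l\notin I),\\ &\langle\nabla h_i(x)+2(x-\xi),g(x)\rangle<0.\end{aligned} \tag{10}$$
Put $\sigma=r^2/8$, $b=h_i(\xi)-\sigma$ and
$$\psi^-(x)=b-h_i(x),\qquad\psi^+(x)=h_i(x)+\|x-\xi\|^2-b-2\sigma.$$
Both functions equal $-\sigma$ at $\xi$, and their sum is $\|x-\xi\|^2-r^2/4$. The set
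$$D=\{x\in Q_i\mid\psi^-(x)<-\sigma/2,\ \psi^+(x)<-\sigma/2\}$$
is a neighborhood of $\xi$ in $Q_i$. So finitely many such sets $D_1,\dots,D_J$ cover $Q$. We attach the index $j$ to all objects related to $D_j$, and number the sets so that $b_1\ge\dots\ge b_J$. Let $\kappa=\varepsilon/(4J)$ and
$$\Psi_j=\{\psi_j^-,\psi_j^+\}\cup\{h_{i_j}-h_l-\kappa\mid l\notin I_j\}.$$

Set $\omega=\min\{\kappa,\sigma_1/2,\dots,\sigma_J/2\}$. Choose $\rho$ so small that every $\rho$-perturbation has three properties:

- the added functions are smaller than $\omega$ in absolute value on $Q$ and on all the balls $B_{r_j}(\xi_j)$;
- the perturbed sum $\psi_j^-+\psi_j^+$ is positive outside $B_{r_j}(\xi_j)$;
- $\langle\nabla\psi,g_j\rangle<0$ on $B_{r_j}(\xi_j)$ for every member $\psi$ of $\Psi_j$ other than $\psi_j^-$.

The second is possible because the sum grows quadratically, and the third because of (10). Then $D_j\subset\Omega_j\subset P_j\subset B_{r_j}(\xi_j)$, which gives a).

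In b) only $\psi_j^-$ has to be examined. Suppose that its perturbation vanishes at $x\in Q$, and choose $l$ with $x\in D_l$. Then
$$b_l+\omega<h_{i_l}(x)=W(x)\le h_{i_j}(x)<b_j+\omega .$$
Hence $l>j$ and $x\in\Omega_l$, a case excluded in b).

Finally, on $P_j$ we have $h_{i_j}\le h_l+2\kappa$ for all $l\notin I_j$. So $\widetilde W=\min_{l\in I_j}h_l$ satisfies $W\le\widetilde W\le W+2\kappa$ on $P_j$. By (10), $\widetilde W(x(t))+t$ is nonincreasing along an arc as in c). This proves c). ■

Fix any $u_0\in U$ and set $\Psi_0=\emptyset$, so that $\Omega_0=P_0=\mathbf R^n$. With each $\rho$-perturbation we associate
$$\mathcal J(x)=\Big\{j\ \Big|\ x\in P_j\setminus\bigcup_{l>j}\Omega_l\Big\},\qquad\Gamma(x)=\mathrm{co}\,\{g_j(x)\mid j\in\mathcal J(x)\}. \tag{11}$$
The largest $j$ with $x\in\Omega_j$ belongs to $\mathcal J(x)$. Also $\mathcal J(y)\subset\mathcal J(x)$ for $y$ near $x$, since the sets in (11) are closed. Thus $\Gamma$ is a Marchaud synthesis.

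Let $E(\Gamma)\subset Q$ be the set of initial states of the defective solutions of $x'\in\Gamma(x)$. It is compact by Ascoli's theorem and Proposition 2.1 i).

**LEMMA 3.2** *Let finitely many pairs $(Z,s)$ be given, where $Z\subset Q$, $s\ge1$ is an integer and $\mathcal H^s(Z)=0$. There is a $\rho$-perturbation such that $\mathcal H^{s-1}(Z\cap E(\Gamma))=0$ for all these pairs.*

*Proof.* Each choice below excludes only a null set of parameters, so it can be made for all pairs at once. We therefore treat one pair.

*Step 1: choice of the perturbation.* List the members of $\Psi_1$, then those of $\Psi_2$, and so on, as $\psi_1,\psi_2,\dots$. Let $k(j)$ be the index of the last member of $\Psi_j$. We perturb these functions one after another and keep their names.

Let $X_j(t,x)$ be the flow of $g_j$, and put $Y_0=\{(z,z)\mid z\in Z\}$. Suppose that $\psi_1,\dots,\psi_{k-1}$ and an $\mathcal H^s$-null set $Y_{k-1}$ have been fixed. The flows are locally Lipschitz, so
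$$Y_{k-1}^*=\{(z,X_j(t,x))\mid(z,x)\in Y_{k-1},\ t\ge0,\ 1\le j\le J\}$$
is $\mathcal H^{s+1}$-null. By Proposition 2.2, for almost every perturbation of $\psi_k$ the set
$$Y_k=Y_{k-1}\cup\{(z,x)\in Y^*_{k-1}\mid\psi_k(x)=0\}$$
is $\mathcal H^s$-null, and the sets
$$\{(z,x)\in Y_{k-1}\mid\psi_k(x)=0\},$$
$$\{(z,x)\in Y_{k-1}^*\mid\psi_k(x)=0,\ g_j(x)\ne0,\ \langle\nabla\psi_k(x),g_j(x)\rangle=0\},\quad 1\le j\le J,$$
are $\mathcal H^{s-1}$-null. Fix such a perturbation and continue.

Let $Z'$ be the projection on the first factor of the union of all these $\mathcal H^{s-1}$-null sets. Then $\mathcal H^{s-1}(Z')=0$. Since the $Y_k$ increase, every $z\in Z\setminus Z'$ satisfies
$$(z,x)\in Y_k,\ \ k'>k\ \Longrightarrow\ \psi_{k'}(x)\ne0, \tag{12}$$
$$(z,x)\in Y^*_{k-1},\ \ \psi_k(x)=0,\ \ g_j(x)\ne0\ \Longrightarrow\ \langle\nabla\psi_k(x),g_j(x)\rangle\ne0. \tag{13}$$
It remains to show that such a $z$ is not in $E(\Gamma)$.

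*Step 2: solutions starting at $z$ do not slide.* Let $x'\in\Gamma(x)$, $x(0)=z$ and $x([0,\tau])\subset Q$, with $\tau>0$. On the open set
$$O_j=\Omega_j\setminus\bigcup_{l>j}P_l$$
we have $\Gamma=\{g_j\}$. Say that $x$ *enters $O_j$ at $t_1\in[0,\tau[$* if $(z,x(t_1))\in Y_{k(j)}$ and $x(t)\in O_j$ for all $t>t_1$ close to $t_1$.

By (12), no $\psi_k$ vanishes at $z$. Hence $x$ enters $O_j$ at time $0$, where $j$ is the largest index with $z\in\Omega_j$. By a), $j\ge1$.

Suppose that $x$ enters $O_j$ at $t_1$. Let $t_2\le\tau$ be the largest time with $x(]t_1,t_2[)\subset O_j$. On $[t_1,t_2]$ the arc solves $x'=g_j(x)$ and stays in $P_j$. We claim that if $t_2<\tau$, then $x$ enters some $O_l$ with $l>j$ at $t_2$.

Set $y=x(t_2)$. Then $y\notin O_j$, $y\in Q\cap P_j$, and $y\notin\Omega_l$ for all $l>j$. If some $\psi\in\Psi_j$ vanished at $y$, then b) would give $\psi(x(t))>0$ just before $t_2$, which is false. So $y\in\Omega_j$, and consequently $y\in P_l\setminus\Omega_l$ for some $l>j$.

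Let $k$ be the smallest index greater than $k(j)$ with $\psi_k(y)=0$. Since $(z,x(t_1))\in Y_{k-1}$, we have $(z,y)\in Y^*_{k-1}$, and so $(z,y)\in Y_k$. By (12), $k$ is the only index greater than $k(j)$ with $\psi_k(y)=0$.

It follows that $\psi_k\in\Psi_l$, that the other members of $\Psi_l$ are negative at $y$, and that $y\notin P_{l'}$ for $l'>j$, $l'\ne l$. Therefore, near $y$, we have $\mathcal J\subset\{j,l\}$, the set $O_j$ coincides with $\{\psi_k>0\}$, and $O_l$ coincides with $\{\psi_k<0\}$.

The arc reaches $y$ from $O_j$, so $\langle\nabla\psi_k(y),g_j(y)\rangle\le0$. This inequality is strict by (13) and a). Applying b) to the index $l$, we also get $\langle\nabla\psi_k(y),g_l(y)\rangle<0$. Hence $\psi_k(x(t))$ is strictly decreasing near $t_2$. As $(z,y)\in Y_k\subset Y_{k(l)}$, the claim follows.

Thus $[0,\tau]$ splits into at most $J$ intervals, on each of which c) applies. Summing, we obtain $W(x(\tau))\le W(z)-\tau+\varepsilon/2$. So (9) fails. ■

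*Proof of Theorem 3.1.* We construct maps $\Gamma_1,\dots,\Gamma_m$ of the form (11) such that the sets
$$K_I=K\cap\bigcap_{i\in I}E(\Gamma_i),\qquad I\subset\{1,\dots,m\},\ \ |I|\le N,$$
satisfy $\mathcal H^{N-|I|}(K_I)=0$. For $I=\emptyset$ this is the hypothesis. Once $\Gamma_1,\dots,\Gamma_{i-1}$ are known, we obtain $\Gamma_i$ by applying Lemma 3.2 to the pairs $(K_I,N-|I|)$ with $I\subset\{1,\dots,i-1\}$ and $|I|<N$.

In particular, no point of $K$ lies in $N$ of the sets $E(\Gamma_i)$. By compactness, the same holds for sufficiently small open neighborhoods $E_i$ of these sets. It is now enough to find, for each $i$, a stationary regular feedback with no defective solution starting in the compact set $K\setminus E_i$.

Let $\chi\in C^\infty(\mathbf R,[0,1])$ be equal to $1$ on $]-\infty,-1]$ and to $0$ on $[0,\infty[$. Using the families $\Psi_j$ that define $\Gamma_i$, set for $\delta>0$
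$$\mu_j=\prod_{\psi\in\Psi_j}\chi(\psi/\delta),\qquad\lambda_j^\delta=\mu_j\prod_{l>j}(1-\mu_l),\qquad v^\delta=\sum_{j=0}^J\lambda^\delta_jg_j .$$
Since $\mu_0=1$, the $\lambda_j^\delta$ have sum $1$. If $j\notin\mathcal J(y)$, then $\lambda_j^\delta$ vanishes on a fixed neighborhood of $y$ for all small $\delta$.

Suppose that for some $\delta_k\to0+$ there are defective solutions $x_k$ of $x'=v^{\delta_k}(x)$ starting in $K\setminus E_i$. A subsequence converges uniformly on $[0,\tau^*]$ to a defective arc $x$ with $x(0)\notin E_i$. By the preceding observation, $\mathrm{dist}(x_k'(t),\Gamma_i(x(t)))\to0$ for every $t$. Proposition 2.1 i) gives $x'\in\Gamma_i(x)$, so $x(0)\in E(\Gamma_i)$, a contradiction. We may thus take $v_i=v^\delta$ with $\delta$ small. ■

## 4. Nearly optimal synthesis

We begin with a free end time problem, which contains both the Mayer problem and the minimum time problem. For a lower semicontinuous $\Phi:\mathbf R^n\to[0,+\infty]$ set
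$$w(z)=\inf\{\tau+\Phi(x(\tau))\mid\tau\ge0,\ x\text{ solves (1)},\ x(0)=z\}.$$
By compactness of trajectories, $w$ is lower semicontinuous and the infimum is attained when it is finite.

If $w(y)<\Phi(y)$, the optimal time from $y$ is positive, and an optimal trajectory satisfies $w(x(s))\le w(y)-s$ for small $s$. Taking a cluster point of its difference quotients and using (6), we find $u\in U$, $s_k\to0+$ and $e_k\to f(y,u)$ such that
$$w(y+s_ke_k)\le w(y)-s_k. \tag{14}$$

**THEOREM 4.1** *Assume (6) and let $\Phi\ge0$ be lower semicontinuous. Let $K\subset\mathbf R^n$ be a compact set on which $w$ is bounded, with $\mathcal H^N(K)=0$ for an integer $N\ge1$. For all $\varepsilon>0$ and $m\ge N$ there are stationary regular feedbacks $v_1,\dots,v_m$ with the following property. For each $z\in K$ and all but at most $N-1$ indices $i$, the solution of $x'=v_i(x)$, $x(0)=z$ satisfies*
$$\exists\,\tau\ge0,\ \ \exists\,y\in B_\varepsilon(x(\tau)),\qquad\tau+\Phi(y)\le w(z)+\varepsilon. \tag{15}$$

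*Proof.* We obtain (8) by a quadratic inf-convolution, a standard device in feedback design (see Clarke, Ledyaev, Sontag and Subbotin, 1997).

We may assume that $K\ne\emptyset$ and $\varepsilon\le1$. Let
$$M=\sup_Kw,\qquad \eta=\frac{\varepsilon}{M+5},\qquad \Lambda=\frac{M+1}{\eta^2}.$$
Choose $R$ such that all solutions of (1) starting in $K$ stay in $B_{R-1}$ up to time $M+1$, and let $L=c_{R+1}$. The set
$$\mathcal C=\{(y,c)\mid y\in B_{R+1},\ w(y)\le c\le M+1\}$$
is nonempty and compact. Define
$$h_{y,c}(x)=c+\Lambda e^{2Lc}\|x-y\|^2,\qquad W_0=\min_{(y,c)\in\mathcal C}h_{y,c}.$$
Then $W_0$ is continuous and nonnegative, and $W_0\le w$ on $K$. Consider the open set
$$S=\{x\mid\exists\,y,\ \ \Phi(y)+\Lambda\|x-y\|^2<W_0(x)+\eta\}$$
and the compact set $Q=\{x\in B_R\mid W_0(x)\le M+1\}\setminus S$.

Let $x\in Q$ and let $(y,c)\in\mathcal C$ satisfy $h_{y,c}(x)=W_0(x)$. Then $\|x-y\|\le\eta<1$, so $y$ is interior to $B_{R+1}$. Since $x\notin S$, we have $\Phi(y)>c\ge w(y)$. By (14), $(y+s_ke_k,c-s_k)\in\mathcal C$ for large $k$. The minimality of $(y,c)$ then gives
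$$-1-2L\Lambda e^{2Lc}\|x-y\|^2-2\Lambda e^{2Lc}\langle x-y,f(y,u)\rangle\ge0 .$$
As $\|f(x,u)-f(y,u)\|\le L\|x-y\|$, it follows that
$$\langle\nabla h_{y,c}(x),f(x,u)\rangle\le-1. \tag{16}$$

Let $\mathcal C_\delta\subset\mathcal C$ be a finite $\delta$-net and $W_\delta=\min_{\mathcal C_\delta}h_{y,c}$. Then $W_\delta\to W_0$ uniformly on $B_R$. For small $\delta$ we have $W_0\le W_\delta\le W_0+\eta$ on $B_R$. Moreover, for small $\delta$, whenever $x\in Q$ and $(y,c)\in\mathcal C_\delta$ realizes $W_\delta(x)$, there is $u$ with
$$\langle\nabla h_{y,c}(x),f(x,u)\rangle<-\frac1{1+\eta}.$$
Indeed, a cluster point of a sequence of counterexamples with $\delta\to0$ would contradict (16). Fix such a $\delta$. Then $W=(1+\eta)W_\delta$ satisfies (8).

Apply Theorem 3.1 to $K\cap Q$, with $\eta$ in place of $\varepsilon$. If $K\cap Q$ is empty, take arbitrary stationary regular feedbacks. Arcs starting outside $Q$ are never defective, so it remains to prove (15) for any nondefective solution $x$ starting at $z\in K$.

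Let $\tau_0=\inf\{t\ge0\mid x(t)\notin Q\}$. It is finite because $x$ is not defective, and
$$\tau_0+W_0(x(\tau_0))\le\tau_0+W(x(\tau_0))\le W(z)+\eta\le w(z)+(M+3)\eta<M+1 .$$
Hence $x(\tau_0)\in B_{R-1}$ and $W_0(x(\tau_0))<M+1$. By the definition of $Q$, there are times $\tau\ge\tau_0$ arbitrarily close to $\tau_0$ with $x(\tau)\in S$. For such a $\tau$, close enough to $\tau_0$, and for some $y$,
$$\tau+\Phi(y)+\Lambda\|x(\tau)-y\|^2\le w(z)+(M+5)\eta=w(z)+\varepsilon\le M+1 .$$
In particular $\|x(\tau)-y\|\le\eta$, and (15) holds. ■

Let $\Phi$ be $0$ on a closed target and $+\infty$ elsewhere, and take $m=N=n+1$. We get a continuous counterpart of the theorem of Ancona and Bressan (2007).

**COROLLARY 4.1** *Assume (6). Let $w$ be the minimum time to reach a closed set $C$, and let $K$ be a compact set on which $w$ is bounded. For every $\varepsilon>0$ there are $n+1$ stationary regular feedbacks such that each $z\in K$ is steered by one of them to within distance $\varepsilon$ of $C$ in time at most $w(z)+\varepsilon$.*

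We now come to the main result.

**THEOREM 4.2** *Assume (6) and let $\varphi:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous. Let $K\subset[0,T]\times\mathbf R^n$ be a compact set on which $V$ is bounded, with $\mathcal H^N(K)=0$ for an integer $N\ge1$. For all $\varepsilon>0$ and $m\ge N$ there are regular feedbacks $v_1,\dots,v_m$ such that, for each $(t_0,x_0)\in K$, the solution of*
$$x'=v_i(t,x),\qquad x(t_0)=x_0$$
*is $\varepsilon$-optimal for all but at most $N-1$ indices $i$. If $\varphi$ is real valued and continuous, $\varepsilon$-optimality may be replaced by (7).*

*In particular, $n+2$ feedbacks always suffice for one of them to be $\varepsilon$-optimal from each point of $K$. If all points of $K$ have the same initial time, $n+1$ suffice.*

*Proof.* Let $\varepsilon\le1$. Up to time $T+1$, the solutions of (1) starting in $K$ stay in a ball $B_R$, and their speed is bounded by a constant $C$. On $B_{R+1}$ the function $\varphi$ has a finite lower bound $c$. Replacing $\varphi$ by $\max\{\varphi-c,0\}$ does not affect $\varepsilon$-optimality from $K$. So we may assume that $\varphi\ge0$.

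Apply Theorem 4.1 in $\mathbf R^{1+n}$, with accuracy $\varepsilon'=\varepsilon/(2+C)$, to the dynamics $(1,f(x,u))$ and the cost
$$\Phi(T,x)=\varphi(x),\qquad\Phi(t,x)=+\infty\ \text{ for }t\ne T .$$
On $K$ we have $w(t_0,x_0)=T-t_0+V(t_0,x_0)$. The stationary regular feedbacks of the extended system are the maps $(1,v(t,x))$, where $v$ is a regular feedback.

Property (15) provides $\tau$ and $y$ such that
$$|t_0+\tau-T|\le\varepsilon',\qquad\|x(t_0+\tau)-y\|\le\varepsilon',$$
$$\tau+\varphi(y)\le T-t_0+V(t_0,x_0)+\varepsilon'.$$
Hence $\|x(T)-y\|\le(1+C)\varepsilon'$ and $\varphi(y)\le V(t_0,x_0)+2\varepsilon'$, so $x$ is $\varepsilon$-optimal. The statement for continuous $\varphi$ follows from the remark after Definition 2.2.

Finally, $\mathcal H^{n+2}(K)=0$ always holds, and $\mathcal H^{n+1}(K)=0$ when $K\subset\{t_0\}\times\mathbf R^n$. ■

**REMARK 4.1** For continuous $\varphi$, the set of initial conditions from which $v_i$ has cost less than $V+2\varepsilon$ is relatively open. These sets cover $K$. By the Lebesgue number lemma, the index $i$ can therefore be chosen from a sufficiently accurate measurement of the initial condition. After this single choice the closed loop is a locally Lipschitz differential equation.

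## 5. Superdifferentials and the number of feedbacks

We first show that $k+1$ maps are needed near a point where $k+1$ separate branches of optimal trajectories span a $k$-dimensional superdifferential.

Let $\varphi$ be real valued and continuous, and let $\Pi\subset\mathbf R^{1+n}$ be an affine subspace. Let $K\subset[0,T]\times\mathbf R^n$ be a compact neighborhood in $\Pi$ of a point $z_0$. Consider disjoint closed sets $C_0,\dots,C_k\subset\mathbf R^n$, $k\ge1$, whose interiors together contain the end points of all optimal trajectories from $z_0$. Denote by $V_j$ the value function of (2) with the additional constraint $x(T)\in C_j$.

**THEOREM 5.1** *In this setting, assume (6) and $V_j(z_0)=V(z_0)$ for all $j$. Suppose that the restrictions of the $V_j$ to $\Pi$ are differentiable at $z_0$, with affinely independent gradients $p_0,\dots,p_k$. Then there is $\varepsilon>0$ with the following property. For any Marchaud syntheses $\Gamma_1,\dots,\Gamma_k$ there is $z\in K$ from which every inclusion $x'\in\Gamma_i(t,x)$ has a solution with $\varphi(x(T))\ge V(z)+\varepsilon$.*

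*Proof.* By compactness of trajectories and continuity of $V$, there is $\beta>0$ such that every trajectory from $z\in K\cap B_\beta(z_0)$ with cost less than $V(z)+\beta$ ends in $\bigcup_jC_j$. In particular $V=\min_jV_j$ on $K$ near $z_0$, and the superdifferential of $V|_\Pi$ at $z_0$ is the simplex with vertices $p_j$.

By affine independence there are vectors $e_0,\dots,e_k$ parallel to $\Pi$ with $\langle p_j-p_l,e_i\rangle=\delta_{il}-\delta_{ij}$. For $\alpha$ in the standard $k$-simplex $\Delta$ set $z(\alpha)=z_0+r\sum_i\alpha_ie_i$. Uniformly in $\alpha$,
$$V_j(z(\alpha))-V_l(z(\alpha))=r(\alpha_l-\alpha_j)+o(r).$$
Some $\alpha_l$ is at least $1/(k+1)$. So we can fix $r>0$ such that $z(\Delta)\subset K\cap B_\beta(z_0)$ and
$$\alpha_j=0\ \Longrightarrow\ V_j(z(\alpha))\ge V(z(\alpha))+\frac r{2k+2}. \tag{17}$$

Let $\varepsilon=\min\{\beta,r/(2k+2)\}$ and suppose that the conclusion fails for $\Gamma_1,\dots,\Gamma_k$. Denote by $R_i(\alpha)$ the set of end points of solutions of $x'\in\Gamma_i(t,x)$ from $z(\alpha)$. By Proposition 2.1 ii), the sets
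$$\Delta_i=\{\alpha\in\Delta\mid\max_{R_i(\alpha)}\varphi<V(z(\alpha))+\varepsilon\}$$
are open in $\Delta$, and by assumption they cover it. For $\alpha\in\Delta_i$ the connected set $R_i(\alpha)$ lies in exactly one $C_j$. By upper semicontinuity, this index $j_i(\alpha)$ is locally constant on $\Delta_i$.

The open sets
$$A_j=\{\alpha\mid\exists\,i,\ \alpha\in\Delta_i,\ j_i(\alpha)=j\},\qquad 0\le j\le k,$$
cover $\Delta$. By (17), $A_j$ misses the face $\alpha_j=0$. Shrink them to a closed covering. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) implies that $k+1$ closed sets with these two properties have a common point. At such a point, at most $k$ indices $j_i(\alpha)$ would take $k+1$ different values, which is impossible. ■

**COROLLARY 5.1** *For every $n\ge1$ the numbers $n+1$ and $n+2$ in Theorem 4.2 cannot be lowered, even if $\varphi$ is a minimum of finitely many polynomials and arbitrary Marchaud syntheses are allowed.*

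*Proof.* Take $f(x,u)=u$, $U=B_1$, $T=2$, affinely independent unit vectors $q_0,\dots,q_n$, and
$$\varphi(x)=\min\{\|x\|^2,\ 1-\langle q_0,x\rangle,\dots,1-\langle q_n,x\rangle\}.$$
In both cases below the $C_j$ are small balls around the optimal end points.

From $z_0=(0,0)$ the optimal end points are $2q_0,\dots,2q_n$. Near $x=0$ we have $V_j(0,x)=-1-\langle q_j,x\rangle$. So Theorem 5.1 applies with $\Pi=\{0\}\times\mathbf R^n$ and $k=n$.

From $z_0=(1,0)$ the optimal end points are $q_0,\dots,q_n$ and $0$. Near $z_0$ the corresponding functions are $V_j(t,x)=t-1-\langle q_j,x\rangle$ and $V_{n+1}=0$. Their gradients $(1,-q_j)$ and $(0,0)$ are affinely independent. So Theorem 5.1 applies with $\Pi=\mathbf R^{1+n}$ and $k=n+1$. ■

**REMARK 5.1** The number in Corollary 4.1 is sharp as well. Take the same dynamics, $C=\{q_0,\dots,q_n\}$ and a small ball $K$ around $0$. Repeat the proof of Theorem 5.1 with $\|x-q_j\|$ in place of $V_j$. Now let $A_j$ be the closed set of $\alpha$ for which one of the feedbacks brings $z(\alpha)$ into $B_\varepsilon(q_j)$ by time $w(z(\alpha))+\varepsilon$. For small $\varepsilon$, one trajectory cannot do this for two different $j$.

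**REMARK 5.2** Hausdorff measure cannot be replaced by covering dimension in Theorem 4.2. Let $x_1'=u\in[-1,1]$, $x_2'=0$, $T=1$ and $\varphi(x)=-|x_1|$. For any regular feedback, the states at time $0$ whose trajectories end on the line $x_1=0$ form a continuous graph $x_1=\gamma(x_2)\in[-1,1]$. From these states the loss is at least $1$. Roberts (1965) constructed a compact zero-dimensional subset of a rectangle that meets every continuous graph across it. On this set of initial states one regular feedback is not enough.

For semiconcave value functions, the map (4) tells when a single feedback suffices. Conditions on $f$ and $\varphi$ implying semiconcavity are given in Cannarsa and Frankowska (1991). We use only that a semiconcave $V$ is locally Lipschitz and that $\partial_+V$ is upper semicontinuous, with convex compact images, on $]0,T[\times\mathbf R^n$ (Cannarsa and Sinestrari, 2004).

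**PROPOSITION 5.1** *Assume (6) and let $V$ be semiconcave on $[0,T]\times\mathbf R^n$. The following are equivalent.*

*i) For every compact $K\subset[0,T]\times\mathbf R^n$ and every $\varepsilon>0$, one regular feedback satisfies (7) from all points of $K$.*

*ii) $G(t,x)\ne\emptyset$ for all $(t,x)\in\,]0,T[\times\mathbf R^n$.*

*Proof.* Assume i) and fix $(t,x)$ with $0<t<T$. Solutions of regular feedbacks passing through $(t,x)$ extend backward to time $0$, where they lie in a fixed ball. Letting $\varepsilon\to0$, we obtain an optimal trajectory $z$ on $[0,T]$ with $z(t)=x$.

We now argue as in Frankowska (2005, Proposition 3.1). Let $f(x,u)$ be a cluster point of $(z(t)-z(t-s))/s$ as $s\to0+$, and let $(p_t,p_x)\in\partial_+V(t,x)$. Since $V$ is constant along $z$, we have $p_t+\langle p_x,f(x,u)\rangle\le0$. The reverse inequality holds because $V$ is nondecreasing along the trajectory from $(t,x)$ with constant control $u$. Thus $f(x,u)\in G(t,x)$.

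Assume ii). Let $B_R$ contain all trajectories from $K$, fix a small $\eta>0$ and set $Q=[\eta,T-\eta]\times B_R$. Let $V_\delta$ be a mollification of $V$. If $z_k\to z\in Q$ and $\delta_k\to0$, all cluster points of $\nabla V_{\delta_k}(z_k)$ belong to $\partial_+V(z)$.

By ii) and compactness, for small $\delta$ we have $|V_\delta-V|\le\eta$ on $Q$, and at every $(t,x)\in Q$ some $u$ satisfies
$$\langle\nabla V_\delta(t,x),(1,f(x,u))\rangle<\eta .$$
A smooth partition of unity yields a regular feedback satisfying this inequality on $Q$. Along its trajectories from $K$, the function $V$ increases by at most $(T+2)\eta$ during $[\eta,T-\eta]$. By Lipschitz continuity, it increases by $O(\eta)$ during the remaining time. This gives i). ■

It remains to see that the error $\varepsilon$ cannot be removed. An optimal feedback with nonoptimal solutions appears in Piccoli and Sussmann (2000, Example 5.3). The following example, built on the involute of a circle, excludes all countable families of closed inclusions at once.

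**THEOREM 5.2** *Let $n=2$, $f(x,u)=u$, $U=B_1$ and $T=1$. There are a Hölder continuous $\varphi$ and a compact set $K\subset[0,1]\times\mathbf R^2$ with the following property. Let $\Gamma_1,\Gamma_2,\dots$ be any set-valued maps from $[0,1]\times\mathbf R^2$ to $B_1$ with closed graphs. Then there is a point of $K$ from which each inclusion $x'\in\Gamma_i(t,x)$ either has no solution defined up to time $1$ or has a nonoptimal one.*

*Proof.* For $s\in[0,1/2]$ set $\gamma(s)=(\cos s,\sin s)$ and $y(s)=\gamma(s)+(1-s)\gamma'(s)$. Let $K$ be the graph of $\gamma$ and
$$\varphi(x)=\min_{0\le s\le1/2}\big(s+3\|x-y(s)\|^{1/3}\big).$$
Suppose that $x$ is reachable from $(t,\gamma(t))$, that is, $\|x-\gamma(t)\|\le1-t$. For $s<t$,
$$\|x-y(s)\|\ge(t-s)-2\sin\frac{t-s}2\ge\frac{(t-s)^3}{25}.$$
Thus $s+3\|x-y(s)\|^{1/3}>t$ for all $s\ne t$. Hence $\varphi(x)\ge t$, with equality exactly when $x=y(t)$. So $V(t,\gamma(t))=t$, and the only optimal trajectory is the segment with constant velocity $\gamma'(t)$.

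Let $A_i$ be the set of $t$ such that $x'\in\Gamma_i$ has a solution from $(t,\gamma(t))$ and all such solutions are optimal. Since the graph of $\Gamma_i$ is closed, $\gamma'(t)\in\Gamma_i(t,\gamma(t))$ for all $t\in A_i$, and then for all $t\in\overline{A_i}$.

Suppose that the $A_i$ cover $[0,1/2]$. By Baire's theorem some $\overline{A_i}$ contains an interval $[t_1,t_2]$ with $t_1<t_2$ both in $A_i$. Follow $\gamma$ on $[t_1,t_2]$, and then the segment from $\gamma(t_2)$ to $y(t_2)$. This arc solves $x'\in\Gamma_i(t,x)$ and has cost $t_2>V(t_1,\gamma(t_1))$, contradicting $t_1\in A_i$. ■
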